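# An elementary proof of the normal cone formulas for the semidefinite cone complementarity set

Claude

*Autonomous unpublished manuscript*

**Abstract** Ding, Sun and Ye determined the proximal and limiting normal cones to the graph of the normal cone mapping of the real positive semidefinite cone. We give a short proof of both formulas, valid at every point of the graph. It uses no differentiability property of the metric projection and no perturbation estimate for eigenvectors. The proximal normals are found from the invariance of the graph under congruence and from the equation $XY=0$. The limiting normals then follow from compactness and one explicit correction term. We also recall how the formula yields M-stationarity of local minimizers under Clarke calmness.

## 1 Introduction

Write $\mathcal S^n$ for the space of real symmetric matrices of order $n$ and $\mathcal S^n_+$ for its positive semidefinite cone. The graph of the normal cone mapping of $\mathcal S^n_+$ is the complementarity set

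$$
\Omega=\Omega_n:=\operatorname{gph}N_{\mathcal S^n_+}=\{(X,Y)\in\mathcal S^n\times\mathcal S^n:\ X\succeq0,\ Y\preceq0,\ XY=0\}. \tag{1}
$$

It appears in mathematical programs with semidefinite cone complementarity constraints,

$$
\text{(SDCMPCC)}\qquad \min\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\in-\mathcal Q,\quad (G(x),H(x))\in\Omega .
$$

Here all maps are continuously differentiable maps between Euclidean spaces, and $\mathcal Q$ is a self-dual closed convex cone.

The strong and Mordukhovich (S- and M-) stationary conditions for this problem are stated through the proximal and limiting normal cones to $\Omega$. Ding, Sun and Ye computed both cones [3, Propositions 3.2 and 3.3, Theorem 3.1]. Our aim is a simpler proof of their main result, the limiting normal cone formula, together with the proximal one.

The proof in [3] parametrizes $\Omega$ by the metric projection onto $\mathcal S^n_+$. It starts from the directional derivative of this projection, due to Sun and Sun [9]. As reported in [3], Qi and Fusek [7] had obtained the Fréchet normal cone from the same derivative. To reach proximal normals, [3] adds a second order remainder estimate, which rests on the analyticity of Löwner operators and on eigenvector perturbation bounds. The limiting cone is then computed twice, first at the origin and then in general, with approximating normals built entry by entry in four cases.

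Wu, Zhang and Zhang [10] studied the tangent cone to $\Omega$. Ye and Zhou [11] treated the second-order cone, again through the projection. Recent work on the Aubin property [2] and on augmented Lagrangian methods [4] takes the limiting normal cone formula from [3].

We work with (1) directly and never use the projection. The proof has three steps.

**Congruence.** The curves $(e^{tS}Xe^{tS},e^{-tS}Ye^{-tS})$ stay in $\Omega$. Hence every Fréchet normal $(U,V)$ at $(X,Y)$ satisfies

$$
XU+UX=YV+VY. \tag{2}
$$

**Bilinearity.** Conversely, (2) provides a multiplier for the equation $XY=0$. This equation is bilinear, so its linearization error is exactly quadratic. With two sign conditions on the common kernel of $X$ and $Y$, this gives the proximal normal inequality.

**Passage to the limit.** Equation (2) involves no eigenbasis and is preserved under limits. In the other direction, approximating normals are obtained by adding the same small matrix to $U$ and to $V$.

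Several ingredients are known. Congruence scaling and the symmetrized product are standard in interior point methods [1, 5]. The quotient (6) below appears in the work of Pang, Sun and Sun [6]. For second-order cones, Zhu, Zhang, Zhou and Yang [12] related S-stationarity to multipliers for the Jordan product. Closest to (2) is the observation of Hou, Peng and Ding [4, Eq. (2.4)] that the linear block conditions of [3] can be rewritten as $XU=VY$, an equation that is preserved under limits. They use this to restate and apply the known formula. Here the equation is derived from the definition of a normal vector and is used to prove the formula. We are not aware of an earlier proof along these lines.

Section 2 fixes notation and records two elementary facts about divided differences. Section 3 proves the two formulas. Section 4 recalls the consequence for SDCMPCC. One short verification is placed in the Appendix.

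## 2 Preliminaries

We use the following notation.

- $\langle A,B\rangle=\operatorname{tr}(A^TB)$, $\|\cdot\|$ is the Frobenius norm, $\circ$ is the entrywise product, and $E$ is a matrix of ones.
- $A_{IJ}$ is the submatrix of $A$ with rows in $I$ and columns in $J$, and $A_J$ consists of the columns in $J$. Conditions on empty blocks are void.
- $\mathcal O^n$ is the orthogonal group, and $P(U,V)P^T$ stands for $(PUP^T,PVP^T)$.
- For a vector $z$, $z^+=\max\{z,0\}$ and $z^-=\min\{z,0\}$ componentwise, so that $|z|=z^+-z^-$.

### 2.1 Background on normal cones

**Definition 2.1** (see [8, Chapter 6]) Let $C$ be a closed subset of a Euclidean space and let $\bar u\in C$.

- The proximal normal cone $N^\pi_C(\bar u)$ consists of those $\zeta$ for which there is $\rho>0$ with $\langle\zeta,u-\bar u\rangle\le\rho\|u-\bar u\|^2$ for all $u\in C$.
- The Fréchet normal cone $\widehat N_C(\bar u)$ consists of those $\zeta$ with $\langle\zeta,u-\bar u\rangle\le o(\|u-\bar u\|)$ as $u\to\bar u$ in $C$.
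- The limiting normal cone $N_C(\bar u)$ consists of all limits of sequences $\zeta^k\in N^\pi_C(u^k)$ with $u^k\to\bar u$ in $C$.

Clearly $N^\pi_C(\bar u)\subseteq\widehat N_C(\bar u)$. If a curve $c:[0,1]\to C$ with $c(0)=\bar u$ has a right derivative at $0$, then the definition gives

$$
\langle\zeta,c'(0)\rangle\le0\qquad\forall\,\zeta\in\widehat N_C(\bar u). \tag{3}
$$

### 2.2 Background on complementary matrices

For $X\succeq0$, we have $Y\in N_{\mathcal S^n_+}(X)$ exactly when $Y\preceq0$ and $\langle X,Y\rangle=0$. The description (1) follows because $-\langle X,Y\rangle=\|X^{1/2}(-Y)^{1/2}\|^2$ for $Y\preceq 0$.

For $z\in\mathbb R^n$ put $\omega(z):=(\operatorname{diag}z^+,\operatorname{diag}z^-)\in\Omega$. If $(X,Y)\in\Omega$, then $X-Y$ is the positive semidefinite square root of $(X+Y)^2$. Hence, for $P\in\mathcal O^n$,

$$
X+Y=P\operatorname{diag}(z)P^T\quad\Longrightarrow\quad (X,Y)=P\,\omega(z)P^T. \tag{4}
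$$

Conjugation by $P$ is a linear isometry that maps $\Omega$ onto itself. Therefore

$$
N_\Omega\big(P(X,Y)P^T\big)=P\,N_\Omega(X,Y)\,P^T, \tag{5}
$$

and the same holds for $N^\pi_\Omega$ and $\widehat N_\Omega$.

### 2.3 Divided difference matrices

For $z\in\mathbb R^m$ define $D(z)\in\mathcal S^m$ by

$$
D(z)_{ij}:=\frac{z_i^++z_j^+}{|z_i|+|z_j|},\qquad\text{with } D(z)_{ij}:=0\ \text{ if } z_i=z_j=0. \tag{6}
$$

This entry equals $1$ if $z_i,z_j>0$, equals $z_i/(z_i-z_j)$ if $z_i>0\ge z_j$, and equals $0$ if $z_i,z_j\le0$. So $D(z)$ is the divided difference matrix of $\max\{t,0\}$ used in [3, (23)]. Its entries lie in $[0,1]$, and $D(z)_{ij}$ is continuous in $z$ wherever $(z_i,z_j)\neq(0,0)$.

**Proposition 2.1** *Let $z\in\mathbb R^n$ and $(X,Y)=\omega(z)$. Let $\alpha,\beta,\gamma$ be the sets of indices at which $z$ is positive, zero and negative. Put $\Sigma_{ij}=z_i/(z_i-z_j)$ for $(i,j)\in\alpha\times\gamma$. For $U,V\in\mathcal S^n$, equation (2) is equivalent to*

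$$
D(z)_{ij}U_{ij}+(1-D(z)_{ij})V_{ij}=0\qquad\forall\,(i,j)\notin\beta\times\beta, \tag{7}
$$

*and also to*

$$
\begin{gathered}
U_{\alpha\alpha}=0,\quad U_{\alpha\beta}=0,\quad V_{\beta\gamma}=0,\quad V_{\gamma\gamma}=0,\\
\Sigma\circ U_{\alpha\gamma}+(E-\Sigma)\circ V_{\alpha\gamma}=0.
\end{gathered} \tag{8}
$$

*Proof* The $(i,j)$ entry of $XU+UX-YV-VY$ is $(z_i^++z_j^+)U_{ij}-(z_i^-+z_j^-)V_{ij}$. It vanishes on $\beta\times\beta$. Elsewhere it is the left side of (7) multiplied by $|z_i|+|z_j|>0$. Writing (7) block by block gives (8). $\square$

The limiting normal cone involves limits of the matrices $D(v)$ as $v\to0$. For an index set $\beta$, we index vectors and matrices of order $|\beta|$ by $\beta$. As in [3], let

$$
\mathcal U_{|\beta|}:=\Big\{\lim_{k\to\infty}D(v^k):\ v^k\in\mathbb R^{|\beta|}\text{ has nonincreasing entries},\ v^k\to0\Big\}.
$$

We call a partition $(\beta_+,\beta_0,\beta_-)$ of $\beta$, with empty parts allowed, *compatible* with $\Xi_1\in\mathcal U_{|\beta|}$ if $\Xi_1$ has the block form shown below for some matrix $T$. In that case the second formula defines $\Xi_2$:

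$$
\Xi_1=\begin{bmatrix}E&E&T\\E&0&0\\T^T&0&0\end{bmatrix},\qquad
\Xi_2:=\begin{bmatrix}0&0&E-T\\0&0&E\\(E-T)^T&E&E\end{bmatrix}. \tag{9}
$$

A matrix $\Xi_1$ may have several compatible partitions, as $\Xi_1=0$ shows. Each of them is the sign pattern of some approximating sequence.

**Proposition 2.2** *Let $(\beta_+,\beta_0,\beta_-)$ be compatible with $\Xi_1\in\mathcal U_{|\beta|}$. Then there are vectors $w^k\to0$, not necessarily ordered, that are positive on $\beta_+$, zero on $\beta_0$ and negative on $\beta_-$, with $D(w^k)\to\Xi_1$.*

*Proof* The verification is in the Appendix. $\square$

## 3 Formulas for the proximal and limiting normal cones

Both formulas are built from one family of convex cones. For $\Xi\in\mathcal S^m$ and an index set $J$, let

$$
K(\Xi,J):=\left\{(U,V)\in\mathcal S^m\times\mathcal S^m:\ 
\begin{aligned}
&\Xi_{ij}U_{ij}+(1-\Xi_{ij})V_{ij}=0\quad\forall\,(i,j)\notin J\times J,\\
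&U_{JJ}\preceq0,\quad V_{JJ}\succeq0
\end{aligned}\right\}.
$$

### 3.1 Formula for the proximal normal cone

By (4) and (5), it is enough to consider the points $\omega(z)$.

**Proposition 3.1** *For every $z\in\mathbb R^n$, with $\beta=\{i:z_i=0\}$,*

$$
N^\pi_\Omega(\omega(z))=\widehat N_\Omega(\omega(z))=K(D(z),\beta).
$$

*Proof* Put $(X,Y)=\omega(z)$. It suffices to prove $\widehat N_\Omega(X,Y)\subseteq K(D(z),\beta)\subseteq N^\pi_\Omega(X,Y)$.

Let $(U,V)\in\widehat N_\Omega(X,Y)$. For $S\in\mathcal S^n$, the curve $(e^{tS}Xe^{tS},e^{-tS}Ye^{-tS})$ lies in $\Omega$ by (1). So (3) gives

$$
0\ge\langle U,SX+XS\rangle-\langle V,SY+YS\rangle=\langle S,\,XU+UX-YV-VY\rangle .
$$

Since $S$ is arbitrary, (2) holds, and hence so does (7). Next let $B\succeq0$ vanish outside $\beta\times\beta$. The rays $(X+tB,Y)$ and $(X,Y-tB)$, $t\ge0$, lie in $\Omega$, so $\langle U,B\rangle\le0\le\langle V,B\rangle$. Thus $U_{\beta\beta}\preceq0$ and $V_{\beta\beta}\succeq0$, which proves the first inclusion.

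Now let $(U,V)\in K(D(z),\beta)$. Define $M\in\mathcal S^n$ by $M_{\beta\beta}=0$ and

$$
M_{ij}=\frac{V_{ij}-U_{ij}}{|z_i|+|z_j|}\qquad\text{for }(i,j)\notin\beta\times\beta .
$$

For these $(i,j)$, equation (7) gives $V_{ij}=(z_i^++z_j^+)M_{ij}$ and $U_{ij}=(z_i^-+z_j^-)M_{ij}$. That is,

$$
U=U^0+MY+YM,\qquad V=V^0+MX+XM,
$$

where $U^0\preceq0$ and $V^0\succeq0$ are the blocks $U_{\beta\beta}$ and $V_{\beta\beta}$ padded with zeros.

Take any $(X',Y')=(X+\Delta_X,Y+\Delta_Y)\in\Omega$. Then

$$
\langle U^0,\Delta_X\rangle=\langle U^0,X'\rangle\le0,\qquad \langle V^0,\Delta_Y\rangle=\langle V^0,Y'\rangle\le0 .
$$

Moreover, $X'Y'=XY=0$ gives $\Delta_XY+X\Delta_Y=-\Delta_X\Delta_Y$. Therefore

$$
\begin{aligned}
\langle U,\Delta_X\rangle+\langle V,\Delta_Y\rangle
&\le2\langle M,\Delta_XY+X\Delta_Y\rangle\\
&=-2\langle M,\Delta_X\Delta_Y\rangle
\le\|M\|\big(\|\Delta_X\|^2+\|\Delta_Y\|^2\big).
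\end{aligned}
$$

Hence $(U,V)\in N^\pi_\Omega(X,Y)$. $\square$

*Remark 3.1* In an eigenbasis of $X+Y$, the proximal normals are thus described by (8) together with $U_{\beta\beta}\preceq0$ and $V_{\beta\beta}\succeq0$. This is [3, Proposition 3.2].

### 3.2 Formula for the limiting normal cone

**Theorem 3.1** (Ding, Sun and Ye [3, Proposition 3.3 and Theorem 3.1]) *Let $(X,Y)\in\Omega$ and $X+Y=\overline P\operatorname{diag}(\lambda)\overline P^T$, where $\overline P\in\mathcal O^n$ and $\lambda_1\ge\dots\ge\lambda_n$. Define $\alpha,\beta,\gamma$ and $\Sigma$ as in Proposition 2.1 with $z=\lambda$. For $U,V\in\mathcal S^n$ put $(\widetilde U,\widetilde V)=\overline P^T(U,V)\overline P$. Then $(U,V)\in N_\Omega(X,Y)$ if and only if the following two conditions hold.*

*(a) The blocks $\widetilde U_{\alpha\alpha}$, $\widetilde U_{\alpha\beta}$, $\widetilde V_{\beta\gamma}$ and $\widetilde V_{\gamma\gamma}$ vanish, and*

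$$
\Sigma\circ\widetilde U_{\alpha\gamma}+(E-\Sigma)\circ\widetilde V_{\alpha\gamma}=0 .
$$

*(b) There are $Q\in\mathcal O^{|\beta|}$, $\Xi_1\in\mathcal U_{|\beta|}$ and a compatible partition $(\beta_+,\beta_0,\beta_-)$ such that*

$$
\begin{gathered}
\Xi_1\circ(Q^T\widetilde U_{\beta\beta}Q)+\Xi_2\circ(Q^T\widetilde V_{\beta\beta}Q)=0,\\
Q_{\beta_0}^T\widetilde U_{\beta\beta}Q_{\beta_0}\preceq0,\qquad Q_{\beta_0}^T\widetilde V_{\beta\beta}Q_{\beta_0}\succeq0 .
\end{gathered} \tag{10}
$$

*Moreover, (b) is equivalent to $(\widetilde U_{\beta\beta},\widetilde V_{\beta\beta})\in N_{\Omega_{|\beta|}}(0,0)$.*

*Proof* By (4) and (5) we may assume that $\overline P=I$ and $(X,Y)=\omega(\lambda)$. By Proposition 2.1, condition (a) is then equivalent to (2), and to (7) with $z=\lambda$. In (9), both $\Xi_1$ and $\Xi_2$ vanish on $\beta_0\times\beta_0$, and $\Xi_2=E-\Xi_1$ elsewhere. So (10) says that

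$$
Q^T(U_{\beta\beta},V_{\beta\beta})Q\in K(\Xi_1,\beta_0). \tag{11}
$$

"$\Longrightarrow$" Let $(X^k,Y^k)\to(X,Y)$ in $\Omega$ and $(U^k,V^k)\to(U,V)$, with $(U^k,V^k)\in N^\pi_\Omega(X^k,Y^k)$. By (4), write $(X^k,Y^k)=P^k\omega(z^k)(P^k)^T$ with $P^k\in\mathcal O^n$ and $z^k$ nonincreasing. Ordered eigenvalues are continuous, so $z^k\to\lambda$.

Pass to a subsequence along which $P^k\to P$, $D(z^k)\to\Xi$, and the sign of each $z_i^k$ is constant. These signs partition $\beta$ into $(\beta_+,\beta_0,\beta_-)$, and $z^k$ vanishes exactly on $\beta_0$. By Proposition 3.1,

$$
(P^k)^T(U^k,V^k)P^k\in K(D(z^k),\beta_0). \tag{12}
$$

Applying Proposition 2.1 and conjugating back by $P^k$, we get $X^kU^k+U^kX^k=Y^kV^k+V^kY^k$. In the limit this is (2), so (a) holds.

Letting $k\to\infty$ in (12) gives $P^T(U,V)P\in K(\Xi,\beta_0)$. Since $\operatorname{diag}(\lambda)P=P\operatorname{diag}(\lambda)$, we have $P_{ij}=0$ for $i\notin\beta$ and $j\in\beta$. Hence $Q:=P_{\beta\beta}$ is orthogonal, and the $\beta\times\beta$ blocks of $P^T(U,V)P$ are $Q^T(U_{\beta\beta},V_{\beta\beta})Q$. This proves (11) with

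$$
\Xi_1:=\Xi_{\beta\beta}=\lim_{k\to\infty}D(z^k_\beta)\in\mathcal U_{|\beta|}.
$$

The partition is compatible with $\Xi_1$, because every $D(z^k_\beta)$ has the first block form in (9). So (b) holds.

"$\Longleftarrow$" Suppose that (a) and (b) hold. Conjugation by the block diagonal matrix $\operatorname{diag}(I,Q,I)$ fixes $(X,Y)$. It therefore preserves both $N_\Omega(X,Y)$ and equation (2), so we may assume $Q=I$.

Take $w^k$ from Proposition 2.2 and set $z^k:=(\lambda_\alpha,w^k,\lambda_\gamma)$. Then $z^k\to\lambda$, and $z^k$ vanishes exactly on $\beta_0$. The matrices $D(z^k)$ converge to a matrix $\Xi$ that equals $\Xi_1$ on $\beta\times\beta$ and, by continuity in (6), equals $D(\lambda)$ elsewhere. Thus (7) and (11) together say that $(U,V)\in K(\Xi,\beta_0)$. Define

$$
C^k:=\big(\Xi-D(z^k)\big)\circ(U-V).
$$

Then $C^k$ is symmetric, tends to $0$, and vanishes on $\beta_0\times\beta_0$. It also satisfies the identity

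$$
D(z^k)\circ(U+C^k)+\big(E-D(z^k)\big)\circ(V+C^k)=\Xi\circ U+(E-\Xi)\circ V .
$$

Hence, by Proposition 3.1,

$$
(U+C^k,V+C^k)\in K(D(z^k),\beta_0)=N^\pi_\Omega(\omega(z^k)).
$$

Since $\omega(z^k)\to(X,Y)$, we conclude that $(U,V)\in N_\Omega(X,Y)$.

For the last assertion, apply the equivalence just proved to the point $(0,0)\in\Omega_{|\beta|}$ with the identity as eigenbasis. There (a) is void. $\square$

## 4 M-stationary conditions

For completeness we deduce the optimality condition under calmness in [3, Theorem 6.1]. This step is standard and follows the same route as [3].

Put $F=(h,g,G,H)$ and $C=\{0\}\times(-\mathcal Q)\times\Omega$. The problem SDCMPCC is *Clarke calm* at a local minimizer $\bar x$ if there are $\varepsilon,\mu>0$ such that $f(x)+\mu\|p\|\ge f(\bar x)$ whenever $\|x-\bar x\|<\varepsilon$, $\|p\|<\varepsilon$ and $F(x)+p\in C$.

We use three general rules, in which $\partial$ is the limiting subdifferential.

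- If a locally Lipschitz function $\varphi$ has a local minimum on a closed set $W$ at $u$, then $0\in\partial\varphi(u)+N_W(u)$ [8, Theorem 8.15].
- If $\varphi(u)=\theta(\Phi(u))$ with $\theta$ finite and convex and $\Phi$ continuously differentiable, then $\partial\varphi(u)=\Phi'(u)^*\partial\theta(\Phi(u))$ [8, Theorem 10.6].
- The limiting normal cone to a product of closed sets is the product of their limiting normal cones [8, Proposition 6.41].

**Corollary 4.1** *If SDCMPCC is Clarke calm at a local minimizer $\bar x$, then $\bar x$ is M-stationary. That is, there is $(\eta^h,\eta^g,U,V)$ such that*

$$
\begin{gathered}
\nabla f(\bar x)+h'(\bar x)^*\eta^h+g'(\bar x)^*\eta^g+G'(\bar x)^*U+H'(\bar x)^*V=0,\\
\eta^g\in\mathcal Q,\qquad\langle\eta^g,g(\bar x)\rangle=0,
\end{gathered}
$$

*and $(U,V)$ satisfies (a) and (b) of Theorem 3.1 at $(G(\bar x),H(\bar x))$.*

*Proof* By calmness, $(\bar x,F(\bar x))$ is a local minimizer of $f(x)+\mu\|F(x)-y\|$ subject to $y\in C$. The rules above give $\eta\in N_C(F(\bar x))$ with $\nabla f(\bar x)+F'(\bar x)^*\eta=0$. Split $\eta$ according to the factors of $C$. The conditions on $\eta^g$ follow from the self-duality of $\mathcal Q$, and those on $(U,V)$ from Theorem 3.1. $\square$

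## 5 Appendix

*Proof of Proposition 2.2* Choose $v^k\to0$ with $D(v^k)\to\Xi_1$. The diagonal entry $D(v^k)_{ii}$ is $1$ if $v_i^k>0$ and $0$ otherwise. So, after dropping finitely many terms, $v_i^k>0$ exactly for $i\in\beta_+$. For $\varepsilon_k\in(0,1/k)$ put

$$
w_i^k=v_i^k\ \ (i\in\beta_+),\qquad w_i^k=0\ \ (i\in\beta_0),\qquad w_i^k=v_i^k-\varepsilon_k\ \ (i\in\beta_-).
$$

Then $w^k\to0$ and $w^k$ has the required signs. These signs force $D(w^k)$ to agree with $\Xi_1$ outside the block $\beta_+\times\beta_-$ and its transpose. On that block, $D(w^k)_{ij}=v_i^k/(v_i^k-v_j^k+\varepsilon_k)$. Choosing $\varepsilon_k$ small enough makes each of these entries differ from $D(v^k)_{ij}$ by at most $1/k$. Hence $D(w^k)\to\Xi_1$. $\square$
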